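# Robustness Before the Certificate: Nearly Exponential Depth in Layerwise Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Being 1-Lipschitz is a property of the function a network realizes. Being composed of 1-Lipschitz layers is a property of its factorization, and it is a standard way to certify Euclidean robustness. Layerwise networks are now known to approximate every 1-Lipschitz function. We determine what this can cost, up to logarithmic factors in the exponent, when the target is itself a small network. We give a task in dimension $n$ on which a polynomial-size 1-Lipschitz ReLU network has margin $\Omega(\sqrt n)$. A layerwise network that certifies any constant fraction of this radius needs depth $\exp(\Omega(n/\log^9 n))$, whatever its width and its scalar activations. Depth $\exp(O(n))$ suffices. The lower bound is unconditional.

The proof follows one quadratic energy through the cuts of the network. The energy comes from a signed coupling of the two classes, under which they appear close although they are far apart. Affine contractions cannot increase it, and an activation layer increases it by an amount that does not depend on width. That amount is controlled by an analytic theorem: if a function is nonnegative against all low-frequency squares, heat flow for a fixed time shrinks its negative part nearly exponentially in the frequency cutoff.

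**Keywords:** Lipschitz networks, certified robustness, depth lower bounds, represented computation, bounded independence, heat flow.

## 1. Introduction

Take a classifier together with the stages that compute it,

$$
\mathbb R^n\xrightarrow{A_0}\bullet\xrightarrow{\sigma_1}\bullet\xrightarrow{A_1}\cdots\xrightarrow{\sigma_L}\bullet\xrightarrow{A_L}\mathbb R. \tag{1}
$$

If the composite $f$ is 1-Lipschitz, no perturbation of $x$ shorter than $|f(x)|$ changes its sign (Tsuzuku et al., 2018). For labelled data $(x,y)$, the certified accuracy at radius $\gamma$ is therefore

$$
\operatorname{Acc}_\gamma(f)=\Pr[\,yf(x)\ge\gamma\,].
$$

The guarantee refers only to the composite. In practice it is obtained by making every arrow in (1) nonexpansive. We call such a network *layerwise*.

How much expressive power does this restriction remove? Anil et al. (2019) raised the question and left universality under the spectral norm open. Goujon (2026) and Murari et al. (2026) proved universality, and the depth it requires is studied further in *Depth Bounds* (2026). Zhang et al. (2022) give limitations for the $\ell_\infty$ norm. Universality leaves the question of efficiency, which matters now that certified models have a billion parameters (Hu et al., 2026). If a small network already solves a task with a good Lipschitz constant, how large may the best layerwise network have to be?

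We show that such a task can be almost as expensive as an arbitrary Lipschitz function. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (The cost of a layerwise certificate).** *For infinitely many $n$ there is a distribution on $[-1,1]^n\times\{\pm1\}$ with the following properties.*

*(i) Some ReLU network $F$ of size $n^{O(1)}$ is 1-Lipschitz and has $\operatorname{Acc}_{c\sqrt n}(F)\ge1-e^{-cn}$.*

*(ii) Every layerwise network $f$ of depth $L$ and arbitrary width satisfies, for every $\gamma>0$,*

$$
\boxed{\ \operatorname{Acc}_\gamma(f)\le\frac12+\frac{C\,n^{1/6}\,(\log nL)^{1/3}\,(\log\log nL)^3}{\gamma}.\ }
$$

*(iii) Some layerwise network $f$ of depth and width at most $2^{Cn}$ has $\operatorname{Acc}_{c\sqrt n/2}(f)\ge1-e^{-cn}$.*

In particular, certified accuracy $0.51$ at radius $\sqrt n/\kappa$, for $\kappa\ge1$, requires

$$
L\ge\frac1n\exp\!\Big(\frac{cn}{\kappa^3\log^9n}\Big).
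$$

For every sufficiently large constant $\kappa$, the optimal depth is thus $\exp(n^{1-o(1)})$. We know of no earlier bound with this exponent for an efficiently computable target, at unrestricted width and with an arbitrary constant loss in radius.

We borrow the language of cuts from Rosario Freytes (2026). That paper separates a realized function from the represented process that computes it. It shows that a distinction can be retained at a cut and still be unavailable to a restricted family of continuations. It then locates the cuts where losses occur and sums the losses along the process.

Its accounting is done on actual pairs of inputs. Actual pairs cannot prove (ii), because any inequality they give for all 1-Lipschitz maps also holds for $F$. We do the accounting on a *signed* distribution of pairs. Each elementary layer almost respects the resulting notion of distance, while a general Lipschitz map need not.

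Part I derives Theorem 1 from a statement about heat flow. Part II proves that statement. The appendices construct the networks in (i) and (iii).

# Part I. An Energy Carried Through the Cuts

## 2. Layerwise networks

**Definition 2 (Layerwise network).** A layerwise network of depth $L\ge1$ is a composite (1) with the following constraints. Each $A_\ell$ is affine with operator norm at most one. Each $\sigma_\ell$ applies a 1-Lipschitz function $\mathbb R\to\mathbb R$ to every coordinate. These functions may differ between neurons, and widths and biases are unrestricted.

This includes spectrally normalized networks (Miyato et al., 2018) and networks with learned spline activations. If the product of the operator norms is $\kappa$, rescaling the layers shows that $f/\kappa$ is layerwise.

Other standard layers reduce to this form. MaxMin is the map $(u,v)\mapsto(u,|v|)$ placed between two orthogonal maps. The residual layer of Meunier et al. (2022) is $x\mapsto x-2A^\top\sigma(Ax+b)$, where $\|A\|\le1$ and $\sigma$ has slopes in $[0,1]$. To factor it, apply the isometry $x\mapsto(Ax,(I-A^\top A)^{1/2}x)$, then $z\mapsto z-2\sigma(z+b)$ on the first block, and then the adjoint of the isometry.

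## 3. Matching marginals give a signed coupling

### 3.1 Low frequencies cannot separate the two classes

Let $\nu_0$ be uniform on $Q=[-1,1]^n$. Let $r\ge1$ be an integer with $8r\le n$. Let $\nu_1$ be *$8r$-wise uniform*, meaning that its marginal on any $8r$ coordinates agrees with that of $\nu_0$.

We work on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$. Unmarked integrals and norms refer to its Haar probability measure. The map

$$
x_i=2|\vartheta_i|/\pi-1,\qquad\vartheta\in[-\pi,\pi]^n,
$$

sends Haar measure to $\nu_0$. Choosing the signs of the $\vartheta_i$ independently and uniformly lifts $\nu_1$ to an $8r$-wise uniform measure on $\mathbb T$. We keep the same names for lifted measures and functions, and write $\mathbb E_j$ for expectation under $\nu_j$.

Let $\mathcal P_r$ be the space of real trigonometric polynomials with frequencies $\xi\in\mathbb Z^n$, $|\xi|^2\le r$. Such a frequency has at most $r$ nonzero coordinates. Hence

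$$
\mathbb E_1[pp']=\int pp'\qquad(p,p'\in\mathcal P_{4r}). \tag{2}
$$

Also $p^2\in\mathcal P_{4r}$ whenever $p\in\mathcal P_r$.

The heat semigroup $P_s=e^{s\Delta}$ multiplies frequency $\xi$ by $e^{-s|\xi|^2}$. Equivalently, it averages over translations by $N(0,2sI)$. We write $u_\pm=\max(\pm u,0)$.

**Theorem 3 (Positivity after heat flow).** *There is an absolute constant $C_0$ such that the following holds whenever*

$$
k\ge2,\qquad0<t\le1,\qquad r\,t^{3/2}\ge C_0\,k(\log k)^9. \tag{3}
$$

*Let $G\in L^2(\mathbb T)$ and $\alpha>0$ satisfy $\int(\alpha+G)p^2\ge0$ for all $p\in\mathcal P_r$. Then*

$$
\boxed{\ \int(\alpha+P_tG)_-\le2e^{-k}\,\frac{\|G\|_2^2}{\alpha}.\ }
$$

*Proof in Part II.*

Functions that are nonnegative against low-degree squares are the pseudo-densities of Lee et al. (2015). The closest statement we know is in *Exponential Lower Bounds* (2026). There, noisy positive semidefinite functions on the Boolean cube are approximated by low-degree ones, by repeatedly correcting a factorization. Our proof does not use that result, and instead follows the negative part along the flow. The quadratic dependence on $\|G\|_2$ will let us handle neurons that act on very rare sets.

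We also need an approximation lemma. For $a>0$, put

$$
\|g\|_{(a)}=\max\{a^{-1/2}\|g\|_2,\ a^{-1/4}\|g\|_4\}.
$$

**Lemma 4 (Low-frequency approximation).** *For real $g\in L^4(\mathbb T)$, $a>0$ and $0<\tau\le1$, some $p\in\mathcal P_r$ satisfies*

$$
\|P_\tau g-p\|_{(a)}\le e^{-r\tau^{3/2}/8}\,\|g\|_{(a)}.
$$

*Proof in Section 7.1.*

### 3.2 The energy

Fix $k,t$ satisfying (3). Enlarging $C_0$ if necessary, we have $rt^{3/2}\ge8k$. Let $\Psi$ be $P_{2t}$ followed by orthogonal projection onto $\mathcal P_{4r}$.

**Definition 5 (Signed coupling and energy).** For bounded measurable functions, set

$$
\beta(u,v)=\mathbb E_1[u\,\Psi v],\qquad
\mathcal E(g,h)=\mathbb E_1[gh]+\mathbb E_0[gh]-\beta(g,h)-\beta(h,g).
$$

Write $\mathcal E(g)=\mathcal E(g,g)$. For vector-valued $g$, sum over the coordinates.

If $\beta(u,v)$ were $\mathbb E[u(X)v(Y)]$ for a true coupling, then $\mathcal E(g)$ would be $\mathbb E|g(X)-g(Y)|^2$. Truncating to low frequencies is the device used in pseudo-calibration (Barak et al., 2019).

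**Lemma 6 (Energy at the first and last cuts).** *The form $\mathcal E$ is unchanged by adding constants. Moreover,*

$$
\mathcal E(g)\ge(\mathbb E_1g-\mathbb E_0g)^2,\qquad\sum_{i=1}^n\mathcal E(x_i)\le4tn.
$$

*Proof.* By (2),

$$
\beta(u,1)=\mathbb E_1u,\qquad\beta(1,v)=\mathbb E_0v,\qquad|\beta(u,v)|\le\|u\|_{L^2(\nu_1)}\|v\|_2.
$$

The first two identities give $\mathcal E(g,1)=0$. Let $m_j$ and $s_j$ be the mean and standard deviation of $g$ under $\nu_j$. Then $\beta(g,g)\le m_1m_0+s_1s_0$, so $\mathcal E(g)\ge(m_1-m_0)^2+(s_1-s_0)^2$.

The function $x_i$ depends only on $\vartheta_i$, and its derivative is at most one in absolute value. Its Fourier coefficients $c_\xi$ therefore satisfy $\sum_\xi\xi^2|c_\xi|^2\le1$. Since $rt\ge1$,

$$
\mathcal E(x_i)=2\sum_{\xi\in\mathbb Z}\big(1-e^{-2t\xi^2}\mathbf 1_{\xi^2\le4r}\big)|c_\xi|^2\le4t.\qquad\square
$$

### 3.3 The coupling is almost positive on sets of every size

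For measurable sets $E,V$, a true coupling would place $\beta(\mathbf 1_E,\mathbf 1_V)$ in the interval $[0,\min\{\nu_1(E),\nu_0(V)\}]$. Let $d(E,V)$ be its distance from this interval.

**Lemma 7 (Defect of the coupling).** *With $u=\nu_1(E)$ and $w=\nu_0(V)$,*

$$
d(E,V)\le\min\big\{8e^{-k/2}\sqrt{uw},\ \ e^{n^2}uw\big\}.
$$

*Proof.* The kernel of $\Psi$ is bounded by $\dim\mathcal P_{4r}\le(2n+1)^{4r}\le e^{n^2}$. This gives the second bound, so we may assume $u,w>0$.

Let $G\in\mathcal P_{4r}$ represent the functional $p\mapsto\mathbb E_1[\mathbf 1_Ep]$ on $\mathcal P_{4r}$. By (2),

$$
\int G=u,\qquad\|G\|_2^2\le u,\qquad0\le\int Gp^2\le\int p^2\quad(p\in\mathcal P_r).
$$

Put $q=P_t\mathbf 1_V$, so that $\beta(\mathbf 1_E,\mathbf 1_V)=\int qP_tG$. Put $\alpha=e^{-k/2}\sqrt{u/w}$.

Apply Theorem 3 to $\alpha+G$. For any $0\le v\le1$ with $\int v\le w$, it gives

$$
\int vP_tG\ge-\alpha w-2e^{-k}u/\alpha=-3e^{-k/2}\sqrt{uw}. \tag{4}
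$$

Taking $v=q$ handles the lower endpoint of the interval.

Next apply Theorem 3 to $(1+\alpha)-G$. It gives

$$
\int qP_tG\le(1+\alpha)w+2e^{-k}u/\alpha=w+3e^{-k/2}\sqrt{uw}.
$$

It remains to compare with $u$. Write

$$
u-\int qP_tG=\int(q-q^2)P_tG+\int(1-q)^2P_tG.
$$

Inequality (4) bounds the first term. For the second, Lemma 4 supplies $p\in\mathcal P_r$ with $\|q-p\|_{(w)}\le e^{-k}$. Then

$$
\|(1-q)^2-(1-p)^2\|_2\le2\|q-p\|_2+\|q-p\|_4\|q+p\|_4\le5e^{-k}\sqrt w.
$$

Since $\mathcal P_r$ is translation invariant, $\int(1-p)^2P_tG\ge0$. The second term is therefore at least $-5e^{-k}\sqrt{uw}$. $\square$

## 4. Energy can grow only at activations

### 4.1 One neuron

Put $\mu=(\nu_0+\nu_1)/2$.

**Lemma 8 (Approximate contraction).** *Let $g:Q\to\mathbb R$ be continuous, let $\sigma:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put $\tilde g=\sigma\circ g$. Then*

$$
\mathcal E(\tilde g)-\mathcal E(g)\le Cn^4e^{-k/4}\,\|g-g(0)\|_{L^2(\mu)}^2, \tag{5}
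$$

$$
\mathcal E(\tilde g)-\mathcal E(g)\le Ce^{-k/2}\sup_{x,x'\in Q}\big[(g(x)-g(x'))^2-(\tilde g(x)-\tilde g(x'))^2\big]. \tag{6}
$$

*Proof.* Subtracting constants, assume $g(0)=0$ and $\sigma(0)=0$. Let $E_s=\{g>s\}$ for $s>0$ and $E_s=\{g<s\}$ for $s<0$. Then

$$
g=\int_{\mathbb R}\operatorname{sgn}(s)\mathbf 1_{E_s}\,ds,\qquad
\tilde g=\int_{\mathbb R}\sigma'(s)\operatorname{sgn}(s)\mathbf 1_{E_s}\,ds.
$$

With $I(s,s')=\operatorname{sgn}(ss')\,\mathcal E(\mathbf 1_{E_s},\mathbf 1_{E_{s'}})$, bilinearity gives

$$
\mathcal E(g)-\mathcal E(\tilde g)=\iint\big(1-\sigma'(s)\sigma'(s')\big)\,I(s,s')\,ds\,ds'. \tag{7}
$$

The factor in parentheses lies in $[0,2]$.

Call the two sets $E$ and $E'$. If $ss'<0$ they are disjoint, and $I=\beta(\mathbf 1_E,\mathbf 1_{E'})+\beta(\mathbf 1_{E'},\mathbf 1_E)$. If $ss'>0$ they are nested, say $E\subseteq E'$, and

$$
I=\big[\nu_1(E)-\beta(\mathbf 1_E,\mathbf 1_{E'})\big]+\big[\nu_0(E)-\beta(\mathbf 1_{E'},\mathbf 1_E)\big].
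$$

In both cases $I\ge-d(E,E')-d(E',E)$.

Take the geometric mean of the two bounds in Lemma 7, with weight $\theta=n^{-2}$ on the second. This yields

$$
I(s,s')\ge-Ce^{-k/4}\big(\mu(E_s)\,\mu(E_{s'})\big)^{(1+\theta)/2}.
$$

By Chebyshev's inequality, $\int_{\mathbb R}\mu(E_s)^{(1+\theta)/2}ds\le2(1+1/\theta)\|g\|_{L^2(\mu)}$. Substitution in (7) proves (5).

For (6), use $I\ge-16e^{-k/2}$. The function $I$ vanishes outside $[\min g,\max g]^2$. The integral of $1-\sigma'(s)\sigma'(s')$ over this square is the bracket in (6), evaluated at a maximizer and a minimizer of $g$. $\square$

For a true coupling, the inequality $\mathcal E(\sigma\circ g)\le\mathcal E(g)$ is the contraction property of a Dirichlet form (Beurling and Deny, 1958). Such a form is also contracted by 1-Lipschitz maps of many variables. Our form nearly keeps the one-variable property, and Section 5 shows that it loses the many-variable one.

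### 4.2 The increments sum without a width factor

**Theorem 9 (Matching marginals fool layerwise networks).** *If $\nu_1$ is $8r$-wise uniform, every layerwise network $f$ of depth $L$ satisfies*

$$
\boxed{\ |\mathbb E_1f-\mathbb E_0f|\le C\sqrt n\,\Big(\frac{\log nL}{r}\Big)^{1/3}(\log\log nL)^3.\ }
$$

*Proof.* Set $k=20\log(nL)$ and $t=(C_0k(\log k)^9/r)^{2/3}$. If $t>1$, the claim follows from $\operatorname{diam}Q=2\sqrt n$. Otherwise (3) holds.

Let $g:Q\to\mathbb R^m$ be the state at a cut. By Lemma 6, the matrix $(\mathcal E(g_i,g_j))_{ij}$ is positive semidefinite. Its trace is $\mathcal E(g)$, so an affine contraction cannot increase the energy.

The map $g$ is 1-Lipschitz. Hence $\sum_i(g_i(x)-g_i(0))^2\le n$ on $Q$, however large $m$ is. Summing (5) over the neurons shows that an activation layer increases the energy by at most $Cn^5e^{-k/4}$. Summing over the layers and using Lemma 6,

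$$
(\mathbb E_1f-\mathbb E_0f)^2\le\mathcal E(f)\le4tn+CLn^5e^{-k/4}\le4tn+C.
$$

Since $tn\ge1$, the claim follows. $\square$

### 4.3 Semidefinite certificates

The same argument covers certificates that couple different layers. Consider continuous neurons $h_i=\sigma_i(v_i)$ for $1\le i\le S$. The $v_i$ and the output $f$ are affine in $(x,h)$, and each $\sigma_i$ has slopes in $[0,1]$. Skip connections and implicit layers are allowed.

A LipSDP certificate (Fazlyab et al., 2019) consists of multipliers $\lambda_i\ge0$ for which

$$
|\delta x|^2-(\delta f)^2-\sum_i\lambda_i\,\delta h_i\,(\delta v_i-\delta h_i) \tag{8}
$$

is a positive semidefinite quadratic form in the increments $(\delta x,\delta h)$.

**Corollary 10 (LipSDP).** *Theorem 9 holds for such networks, with $L$ replaced by $S$.*

*Proof.* Put $g_i=\sqrt{\lambda_i}\,v_i/2$ and $\tilde g_i=\sqrt{\lambda_i}\,(h_i-v_i/2)$. Then $\tilde g_i$ is a 1-Lipschitz function of $g_i$, and the $i$th summand in (8) is $(\delta g_i)^2-(\delta\tilde g_i)^2$. On actual pairs of inputs every summand is nonnegative, so each is at most $|\delta x|^2\le4n$.

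Pair (8) with the positive semidefinite $\mathcal E$-Gram matrix of $(x,h)$ and apply (6):

$$
\mathcal E(f)\le4tn+\sum_i\big(\mathcal E(\tilde g_i)-\mathcal E(g_i)\big)\le4tn+CSne^{-k/2}.
$$

Conclude as in Theorem 9. $\square$

## 5. A code is separated but not accessible

We use the following codes (Shpilka, 2009, Theorem 4, with a proof due to Guruswami; stated in this form by Holmgren and Wein, 2020, Proposition 4.5). For each $n=42\cdot8^{i+1}$, $i\ge1$, there is a binary linear code of length $n$ with dual distance at least $n/30$ and a polynomial-time decoder correcting $n/60$ errors. Write the code as $\mathcal C\subseteq\{\pm1\}^n$, and take $n$ large.

Let $\nu_1$ be the law of $(z_1u_1,\ldots,z_nu_n)$, where $z$ is uniform in $\mathcal C$ and the $u_i$ are independent and uniform on $[0,1]$. Any set of fewer than $n/30$ coordinates of $z$ is uniform. Thus $\nu_1$ is $8r$-wise uniform for $r=\lfloor n/250\rfloor$.

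The task has a uniform label $y$. It draws $x$ from $\nu_1$ when $y=1$ and from $\nu_0$ when $y=-1$.

*Proof of Theorem 1.* (i) With $\eta=1/240$, define on $Q$

$$
D(x)=\min_{z\in\mathcal C}\sum_i(\eta-z_ix_i)_+,\qquad
F(x)=\frac{(2\eta^2n-D(x))_+-\eta^2n/2}{\sqrt n}. \tag{9}
$$

The function $D$ is $\sqrt n$-Lipschitz, so $F$ is 1-Lipschitz. Appendix A computes $F$ exactly with a polynomial-size ReLU network.

Under $\nu_1$, we have $D(x)\le\sum_i(\eta-u_i)_+$, and this sum has mean $\eta^2n/2$. By Hoeffding's inequality, $D(x)\le\eta^2n$ except with probability $e^{-cn}$. On that event $F(x)\ge\eta^2\sqrt n/2$.

Under $\nu_0$, the event $D(x)<2\eta^2n$ puts $\operatorname{sgn}x$ within Hamming distance $n/120$ of $\mathcal C$. The balls of radius $n/60$ around codewords are disjoint. So the probability of this event is at most the ratio of the volumes of the two balls, which is at most $e^{-cn}$. Outside the event, $F(x)=-\eta^2\sqrt n/2$.

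(ii) Clip $f$ to $[-\gamma,\gamma]$, which adds one layer. The clipped function $\bar f$ satisfies

$$
\mathbb E_1\bar f-\mathbb E_0\bar f=2\,\mathbb E[y\bar f(x)]\ge2\gamma\big(2\operatorname{Acc}_\gamma(f)-1\big).
$$

Apply Theorem 9.

(iii) Apply Proposition 14 of Appendix B to $F$, with a sufficiently small constant $\varepsilon$. $\square$

Clipping costs one more application of (5) in Corollary 10. Part (ii) therefore also holds for LipSDP-certified networks with $L$ neurons.

The same example separates Wasserstein critics. The small critic $F$ witnesses $W_1(\nu_0,\nu_1)=\Omega(\sqrt n)$. Every layerwise critic of depth $\exp(o(n/\log^9n))$ reports $o(\sqrt n)$.

Degwekar et al. (2019) used codes to build tasks whose robust classifiers are hard to compute or learn, under complexity assumptions. Here the robust classifier is known and efficient, and the obstruction lies in the factorization required to certify it.

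# Part II. Negative Mass Under Heat Flow

## 6. Slow decay produces a regular witness

It remains to prove Theorem 3 and Lemma 4. If a negative part decays slowly, then at some time it is detected by the square of a function with small gradient. We want to replace that function by an element of $\mathcal P_r$ and contradict the hypothesis.

The difficulty is that the positive part may be exponentially larger than the negative part. The replacement must therefore be accurate relative to a weight that dominates the solution. This section constructs the weight. Call $W>0$ *$b$-regular* if $\log W$ is $b$-Lipschitz. Heat flow preserves $b$-regularity, since it averages translates.

### 6.1 Lowering a weight

**Lemma 11 (Relative gradient estimate).** *If $W$ is $b$-regular and $e^{-j}W\le U\le W$ with $j>0$, then $P_\sigma U$ is $(b+\sqrt{j/\sigma})$-regular for every $\sigma>0$.*

*Proof.* Fix $x$ and a unit vector $v$, and let $Y\sim N(0,2\sigma I)$. Let $\mathbb E'$ denote expectation after reweighting by $U(x+Y)/P_\sigma U(x)$. Then $\partial_v\log P_\sigma U(x)=\mathbb E'\langle v,Y\rangle/(2\sigma)$.

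For $\rho>0$, Jensen's inequality and a Gaussian shift give

$$
\rho\,\partial_v\log P_\sigma U(x)\le\log\mathbb E'e^{\rho\langle v,Y\rangle/(2\sigma)}
=\frac{\rho^2}{4\sigma}+\log\frac{P_\sigma U(x+\rho v)}{P_\sigma U(x)}
\le\frac{\rho^2}{4\sigma}+j+b\rho.
$$

Take $\rho=2\sqrt{j\sigma}$. $\square$

For constant $W$ this is the gradient estimate of Hamilton (1993). We need the additive dependence on $b$, which allows the estimate to be iterated.

### 6.2 A weight that follows the negative part

**Lemma 12 (Regular witness).** *Let $k\ge2$, $t>0$, $a>0$ and $\lambda=2k/t$. Suppose $|g|\le e^{8k}$ and $\|g\|_2^2\le a$. Put $H_s=1+P_sg$, and assume $\int(H_t)_-\ge e^{-k}a$.*

*Then there are $s\in(0,t]$, $\delta\ge e^{-k}a$, and a smooth $(C\sqrt\lambda\log k)$-regular weight $W\ge|H_s|$, such that $h=(H_s)_-/W$ satisfies*

$$
\int W|\nabla h|^2\le6\lambda\delta,\qquad\int(H_s)_-\,h^2\ge\frac{\delta}{120}.
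$$

*Proof.* **Choice of time.** The function $\varphi(s)=\int(H_s)_-$ is continuous and nonincreasing. Also $\varphi(0)\le a$, because $(1+g)_-\le g^2$.

Let $s_*$ maximize $e^{\lambda s}\varphi(s)$ on $[0,t]$, and put $\delta=\varphi(s_*)\ge e^{-k}a$. Comparison with $s=t$ gives $e^{\lambda s_*}a\ge e^ka$. Therefore

$$
k\le\lambda s_*\le2k,\qquad\varphi(s_*-\sigma)\le e^{\lambda\sigma}\delta\quad(0\le\sigma\le s_*). \tag{10}
$$

Set $\sigma_i=2^{-i}s_*$ and $s_i=s_*-\sigma_i$, so that $s_{i+1}-s_i=\sigma_{i+1}$. Let $J$ be the least index with $\lambda\sigma_J\le1$. Then $1\le J\le C\log k$ and $\lambda\sigma_J>1/2$.

**Construction of the weight.** Begin with the constant $W_0=2e^{8k}$ and with $U_0=\max\{|H_0|,1/2\}$. Define recursively

$$
W_{i+1}=P_{\sigma_{i+1}}U_i\quad(0\le i\le J),\qquad
U_i=(1-\varepsilon_i)|H_{s_i}|+\varepsilon_iW_i\quad(1\le i\le J),
$$

where $\varepsilon_i=\frac12e^{-\lambda\sigma_i}$. By induction, $|H_{s_i}|\le U_i\le W_i$.

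Let $X_i=\int(U_i-H_{s_i})=\int(W_{i+1}-H_{s_{i+1}})$. We claim that

$$
X_i\le4e^{\lambda\sigma_i}\delta. \tag{11}
$$

Pointwise, $U_0-H_0\le\max\{0,\ |g|-\frac12,\ 2|g|-2\}\le g^2$. So $X_0\le a\le e^k\delta$, which gives (11) for $i=0$. For $i\ge1$,

$$
X_i\le2\varphi(s_i)+\varepsilon_iX_{i-1}\le2e^{\lambda\sigma_i}\delta+\tfrac12e^{-\lambda\sigma_i}\cdot4e^{2\lambda\sigma_i}\delta.
$$

This proves (11).

Now apply Lemma 11 at each step. The first step has $j=8k+\log4$ and $\sigma_1\ge k/(2\lambda)$, so it contributes at most $\sqrt{18\lambda}$. Each later step has $j=\lambda\sigma_i+\log2\le3\lambda\sigma_i$, so it contributes at most $\sqrt{6\lambda}$. Hence $W_{J+1}$ is $(C\sqrt\lambda\log k)$-regular.

**The last interval.** For $s\in[s_{J+1},s_*]$, let $W=P_{s-s_{J+1}}W_{J+1}$. This weight has the same regularity and dominates $|H_s|$. By (10) and (11),

$$
\int(W-H_s)\le4e\delta,\qquad\delta\le\varphi(s)\le e\delta.
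$$

Both $W$ and $H_s$ solve the heat equation. On $\{h>0\}$ we have $H_s=-hW$, and elsewhere $\nabla h=0$ almost everywhere. Thus

$$
\frac d{ds}\int Wh^2=\int\big(-2h\,\Delta H_s-h^2\Delta W\big)=-2\int W|\nabla h|^2.
$$

Since $0\le h\le1$, we have $\int Wh^2\le\varphi(s)\le e\delta$. The interval has length greater than $1/(4\lambda)$. So at some $s$ in it, $\int W|\nabla h|^2\le2e\lambda\delta\le6\lambda\delta$.

At that time $\int_{\{h>0\}}W\le\int(W-H_s)\le4e\delta$. Hölder's inequality gives

$$
\int(H_s)_-h^2=\int\frac{(H_s)_-^3}{W^2}\ge\frac{\varphi(s)^3}{(4e\delta)^2}\ge\frac\delta{120}.\qquad\square
$$

## 7. Moving the witness to low frequencies

### 7.1 Heat flow permits truncation

We use hypercontractivity in the form $\|P_1u\|_4\le\|u\|_2$. It holds on the circle (Weissler, 1980), and on $\mathbb T$ by tensorization.

*Proof of Lemma 4.* We first show that $P_z$ contracts complex $L^4$ when $|\arg z|\le\pi/3$. Let $u_0$ be a trigonometric polynomial, and put $u=P_{sz}u_0$ and $w=\bar u\nabla u$. Then

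$$
\frac d{ds}\|u\|_4^4=-4\operatorname{Re}\Big(z\int\big(2|w|^2+w\cdot w\big)\Big).
$$

Because $|w\cdot w|\le|w|^2$, the integrand has argument in $[-\pi/6,\pi/6]$. So the derivative is nonpositive. Hence $P_z$ contracts $\|\cdot\|_{(a)}$ in this sector.

Normalize $\|g\|_{(a)}=1$. Let $\ell$ be a complex linear functional of dual norm one that vanishes on $\mathcal P_r$. The function $\Phi(z)=\ell(P_zg)$ is holomorphic for $\operatorname{Re}z>0$ and bounded by one in the sector.

Let $g'$ be the part of $g$ with frequencies $|\xi|^2>r$. For $\operatorname{Re}z=2$,

$$
\|P_zg'\|_2\le\|P_zg'\|_4\le\|P_{z-1}g'\|_2\le e^{-r}\|g\|_2\le e^{-r}\|g\|_4.
$$

So $|\Phi(z)|=|\ell(P_zg')|\le e^{-r}$ on that line.

Consider $\Phi(z)\exp(rz^{3/2}/8)$ on the triangle $|\arg z|\le\pi/3$, $\operatorname{Re}z\le2$. The exponential has modulus one on the two rays. On the third side $|z|\le4$, so its modulus is at most $e^r$. The maximum principle gives $|\Phi(\tau)|\le e^{-r\tau^{3/2}/8}$.

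By Hahn–Banach, $P_\tau g$ is within this distance of the complexification of $\mathcal P_r$. Take the real part of a nearest point. $\square$

This is the complex-analytic argument of Eskenazis and Ivanisvili (2020) for heat smoothing, carried over to the torus.

### 7.2 A multiplier that respects the weight

Lemma 4 applies to functions of the form $P_\tau g$. The function $P_\tau h$ is too far from the witness $h$ for our purposes. We therefore first undo the heat flow at low frequencies. Write $\|u\|_W^2=\int W|u|^2$.

**Lemma 13 (Compensated smoothing).** *Let $k\ge2$, $M=\lceil\log_2k\rceil$, $B>0$ and $\tau=k/(128M^4B^2)$. There is a real operator $\Gamma$, of norm at most $e^k$ on every $L^p$ with $1\le p\le\infty$, such that*

$$
\|P_\tau\Gamma h-h\|_W\le\frac{CM}{B}\,\|\nabla h\|_W
$$

*for every smooth $B$-regular $W$ and every Lipschitz $h$.*

*Proof.* Put $\omega=8MB$, so that $2M^2\tau\omega^2=k$. Define

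$$
R=-\Delta(\omega^2-\Delta)^{-1},\qquad
\Gamma=\exp\!\big(-\tau\Delta(I-R^M)\big)=\exp\!\Big(\tau\omega^2\sum_{j=1}^MR^j\Big).
$$

**The $L^p$ bound.** The Laguerre polynomials $L_j$ are orthonormal for $e^{-u}du$ on $[0,\infty)$. Their Laplace transforms are $(s-1)^j/s^{j+1}$. Hence

$$
R^j(I-R)=\int_0^\infty e^{-u}L_j(u)\,P_{u/\omega^2}\,du.
$$

By Cauchy–Schwarz, this operator has norm at most one on $L^p$. Telescoping gives $\|R^j\|\le1+j$. Thus $\|\Gamma\|\le\exp(2M^2\tau\omega^2)=e^k$.

**The symbol in a strip.** We have $P_\tau\Gamma=m(\sqrt{-\Delta})$, where

$$
m(\zeta)=e^{-\psi(\zeta)},\qquad\psi(\zeta)=\tau\zeta^2\Big(\frac{\zeta^2}{\zeta^2+\omega^2}\Big)^M.
$$

This function is holomorphic for $|\operatorname{Im}\zeta|<\omega$. Let $\zeta=x+iy$ with $|y|\le B$.

- If $|x|\le\omega/2$, then $|\zeta|^2\le\omega^2/3$. So $|\psi|\le\tau\omega^22^{-M}\le1$, and $|m|\le e$.
- If $|x|\ge\omega/2$, then $|\arg\zeta^2|\le4B/\omega=1/(2M)$. The same bound holds for the argument of $\zeta^2/(\zeta^2+\omega^2)$. So $|\arg\psi|\le1$, and $|m|\le e^{-|\psi|/2}$.
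- If moreover $|x|\ge M\omega$, then $|\psi|\ge\tau x^2(1+M^{-2})^{-M}\ge\tau x^2/e$.

Since $\tau^{-1/2}\le M\omega$, these bounds give $\int_{\mathbb R}|m(x+iy)|^2dx\le CM\omega\le CM^2B$.

Write $m(x)=\int_{\mathbb R}K(u)\cos(ux)\,du$ with $K$ real and even. Then $\int K=m(0)=1$. Shifting the contour to $y=\pm B$ and applying Plancherel's theorem gives $\int K(u)^2e^{2B|u|}du\le CM^2B$. By Cauchy–Schwarz,

$$
\int_{\mathbb R}|K(u)|\,|u|\,e^{B|u|/2}\,du\le(CM^2B)^{1/2}(4B^{-3})^{1/2}\le\frac{CM}B. \tag{12}
$$

**The weighted bound.** Let $v_u=\cos(u\sqrt{-\Delta})h$, which solves the wave equation. Its weighted energy $Z(u)=\|\partial_uv_u\|_W^2+\|\nabla v_u\|_W^2$ satisfies

$$
|Z'(u)|=2\Big|\int\partial_uv_u\ \nabla v_u\cdot\nabla W\Big|\le B\,Z(u).
$$

Since $Z(0)=\|\nabla h\|_W^2$, we obtain

$$
\|v_u-h\|_W\le|u|\,e^{B|u|/2}\,\|\nabla h\|_W.
$$

This computation is valid for smooth $h$, and the inequality extends to Lipschitz $h$ by density in $H^1$. Finally, $P_\tau\Gamma h-h=\int K(u)(v_u-h)\,du$, so (12) completes the proof. $\square$

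Controlling functions of the Laplacian through the wave equation is the method of Cheeger, Gromov and Taylor (1982). It is useful here because the energy estimate does not depend on the dimension.

## 8. Low-frequency squares exclude slow decay

*Proof of Theorem 3.* Dividing by $\alpha$, assume $\alpha=1$. Let $a=\|G\|_2^2$, which we may assume is positive.

Let $g$ be $G$ clipped to $[-e^{8k},e^{8k}]$. Then $\|G-g\|_1\le e^{-8k}a$. With $H_s=1+P_sg$, it therefore suffices to prove $\int(H_t)_-<e^{-k}a$. Suppose this fails, and take $s,\delta,W,h$ from Lemma 12.

**A square with negative integral.** Apply Lemma 13 with $B=C_1M\sqrt\lambda$, and put $q=P_\tau\Gamma h$. For a sufficiently large absolute constant $C_1\ge1$, the weight $W$ is $B$-regular and

$$
\|q-h\|_W\le\frac{\rho}{4},\qquad\text{where }\rho=\sqrt{\delta/120}.
$$

The witness $h$ vanishes where $H_s\ge0$, and $|H_s|\le W$. Hence

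$$
\int H_sq^2=\int(H_s)_+(q-h)^2-\int(H_s)_-q^2
\le\frac{\rho^2}{16}-\Big(\frac{3\rho}4\Big)^2\le-\frac{e^{-k}a}{240}. \tag{13}
$$

**The same square is almost of low frequency.** We have $0\le h\le1$. Also $h$ vanishes outside $\{P_sg<-1\}$, a set of measure at most $a$. Thus $\|h\|_{(a)}\le1$. It follows that $\|q\|_\infty$, $\|q\|_{(a)}$ and $\|\Gamma h\|_{(a)}$ are all at most $e^k$.

Our parameters give $\tau=t/(256C_1^2M^6)\le1$. By (3), $r\tau^{3/2}\ge64k$ once $C_0$ is large enough. Lemma 4 then supplies $p\in\mathcal P_r$ with $\|q-p\|_{(a)}\le e^{-7k}$. Consequently,

$$
\|q^2-p^2\|_1\le3e^{-6k}a,\qquad\|q^2-p^2\|_2\le3e^{-6k}\sqrt a.
$$

Averaging the hypothesis over translations gives $\int(1+P_sG)p^2\ge0$. Therefore

$$
\int H_sq^2\ge-\|q^2-p^2\|_1-\|G\|_2\|q^2-p^2\|_2-\|G-g\|_1\|q\|_\infty^2\ge-7e^{-6k}a.
$$

Since $e^{5k}>1680$ for $k\ge2$, this contradicts (13). $\square$

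## 9. Conclusion

The two classes of Section 5 are far apart, and a small 1-Lipschitz network separates them. A layerwise network can reach a comparable margin only by accumulating energy, and each layer supplies very little. The least depth that certifies a small constant fraction of the margin therefore lies between $\exp(cn/\log^9n)$ and $\exp(Cn)$, even with unlimited width.

Two quantitative gaps remain. We have not removed the logarithms from the exponent. We also do not claim that the factor $\kappa^3$ is optimal when $\kappa$ grows with $n$. It comes from Lemma 4: a rate $e^{-cr\tau}$ there, of the kind conjectured by Mendel and Naor (2014), would replace it by $\kappa^2$. The result concerns global Lipschitz certificates, and makes no claim about randomized smoothing or verification performed separately at each input.

## Appendix A. The decoder as a Lipschitz ReLU network

We compute the function $F$ of (9). First clip the input to $Q$, which extends $F$ to a 1-Lipschitz function on $\mathbb R^n$.

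Modify the decoder so that it returns a fixed codeword whenever it would otherwise not return a codeword. Write it as a polynomial-size Boolean circuit, and replace AND, OR and NOT by $\min$, $\max$ and negation. The result is a ReLU network $\operatorname{Dec}:Q\to Q$. It is 1-Lipschitz in $\ell_\infty$ and maps $\{\pm1\}^n$ into $\mathcal C$.

Continuous rounding must fail near its threshold, so we use the standard device of trying several thresholds. Choose $n+1$ disjoint open intervals $I_0,\ldots,I_n\subset[0,\eta/2]$, each of length $\eta/(2n+2)$. Let $s^j_i(x)$ be $-1$ when $x_i$ lies below $I_j$, be $1$ when it lies above, and be linear in between. Define

$$
b_j=\max_i\big(1-|s_i^j|\big),\qquad
\ell(u,z)=(\eta-u-2+2z)_++(\eta+u-2-2z)_+,
$$

$$
D_j(x)=\sum_i\ell\big(x_i,\operatorname{Dec}(s^j)_i\big)+4n\,b_j.
$$

For $|u|\le1$ and $z=\pm1$, we have $\ell(u,z)=(\eta-zu)_+$. Also $\ell$ is 4-Lipschitz in $z$. The vector $\operatorname{Dec}(s^j)$ lies within $b_j$ of a codeword in $\ell_\infty$. Hence $D_j\ge D$ for every $j$.

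Suppose $D(x)<2\eta^2n$, with minimizer $z$. Then fewer than $4\eta n=n/60$ coordinates have $z_ix_i\le\eta/2$. Some $I_j$ contains no coordinate of $x$. For this $j$, we have $b_j=0$, and $s^j$ is a sign vector within Hamming distance $n/60$ of $z$. So $\operatorname{Dec}(s^j)=z$ and $D_j(x)=D(x)$.

It follows that, everywhere on $Q$,

$$
(2\eta^2n-D)_+=\max_{0\le j\le n}(2\eta^2n-D_j)_+.
$$

The right side is a ReLU network of polynomial size. $\square$

## Appendix B. An injective producer gives the upper bound

Universality is due to Goujon (2026) and Murari et al. (2026). We include a short proof only to make the dependence on $n$ explicit. It also illustrates the observation of Rosario Freytes (2026) that an injective first stage can change what a fixed family of later operations is able to do.

**Proposition 14 (Exponential depth suffices).** *Let $f:Q\to[-\sqrt n,\sqrt n]$ be 1-Lipschitz, and let $2/\varepsilon$ be an integer, with $0<\varepsilon\le1$. Some layerwise network of depth and width at most $(3/\varepsilon)^{Cn}$ approximates $f$ within $2\varepsilon\sqrt n$ on $Q$.*

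*Proof.* Put $b=2/\varepsilon+1$. Let $x^1,\ldots,x^N$ be the grid of spacing $\varepsilon$ in $Q$, so that $N=b^n$. The vector $v=(b^{-1},\ldots,b^{-n})$ has norm at most one, and the values $\langle v,x^i\rangle$ are at least $\varepsilon/N$ apart.

The first affine map outputs $\sqrt{1-\varepsilon}\,x$ and $N$ copies of $\sqrt{\varepsilon/N}\,\langle v,x\rangle$. To the $i$th copy, apply a hat function of slope one and height $\rho=(\varepsilon/N)^{3/2}$, centered at its value on $x^i$. This injective layer sends $x^i$ to

$$
z_i=\big(\sqrt{1-\varepsilon}\,x^i,\ \rho e_i\big)\in\mathbb R^{n+N}.
$$

Call a configuration $z_1,\ldots,z_N$ with squared-distance matrix $\mathsf D$ *$\theta$-thick* if

$$
-\tfrac12u^\top\mathsf Du=\Big|\sum_iu_iz_i\Big|^2\ge\theta|u|^2\qquad\text{whenever }\sum_iu_i=0.
$$

Take such a configuration, indices $i\ne j$, and $a\ge0$ with $2a^2\le\theta$. There is an affine function on its affine hull with value $a$ at $z_i$, value $-a$ at $z_j$, and value zero at the other points. By thickness, its gradient has norm at most one. Adding a component normal to the hull makes the gradient a unit vector.

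Replace this coordinate by its absolute value. This is one layer. It lowers $\mathsf D_{ij}$ by $4a^2$ and changes no other pairwise distance.

Let $\mathsf D^0$ belong to the points $z_i$, and let $\mathsf D^1$ belong to the points $(\sqrt{1-\varepsilon}\,f(x^i),\rho e_i)$. Every convex combination of these matrices is $\rho^2$-thick, and $0\le\mathsf D^0_{ij}-\mathsf D^1_{ij}\le4n$.

Run $T=\lceil4nN/\rho^2\rceil$ rounds. In each round, lower every pair in turn by $(\mathsf D^0_{ij}-\mathsf D^1_{ij})/T\le\rho^2/N$. Each intermediate matrix is entrywise within $\rho^2/N$ of a convex combination, so it is $\rho^2/2$-thick. Every step is therefore available.

After at most $TN^2$ steps the squared distances equal $\mathsf D^1$. An affine functional of norm at most one then outputs $\sqrt{1-\varepsilon}\,f(x^i)$ at the $i$th point. The error on the grid is at most $\varepsilon\sqrt n$. The grid has covering radius $\varepsilon\sqrt n/2$ and both functions are 1-Lipschitz, which gives the claim. $\square$
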